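\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Res}{\mathcal{R}}

\begin{document}

\title{The Price of Present Bias in the L\'evy Dividend and Capital Injection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm with L\'evy earnings pays dividends and must keep its surplus non-negative by capital injections, which carry a proportional cost. Its managers are sophisticated stochastic quasi-hyperbolic discounters, with long-run rate $\delta$, a present of mean length $1/\lambda$, and weight $\beta$ on the future. We ask how much firm value, measured at rate $\delta$, a double-barrier Markov equilibrium can destroy. For $\beta\ge1/2$ the loss is at most $\lambda(1-\beta)/\delta$ times the optimal dividend barrier of an unbiased firm. This holds for every L\'evy process with finite mean, every injection cost and every initial surplus, and the constant is the best possible. The bound fails for every $\beta<1/2$. In that range the best constant is $\lambda(1-\beta)/(2\beta\delta)$, up to an additive error bounded in terms of $\beta$ alone. For spectrally positive processes the best constant is asymptotic to $\lambda(1-\beta)/(\beta\delta\log\lambda)$ as $\lambda\to\infty$. The main tool is a convolution inequality for the two-sided exit problem of a general L\'evy process.
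\end{abstract}

\section{Introduction}

Under exponential discounting, a plan that is optimal today is still optimal tomorrow. Observed behavior often differs, because people mind a delay more when it starts now than when it starts later (\cite{FLO02}). A decision maker with such present-biased preferences disagrees with her later selves. If she foresees this and cannot commit, her behavior is an equilibrium of a game among them (\cite{Strotz55}, \cite{Laibson97}). In the continuous-time model of \cite{HL13}, called stochastic quasi-hyperbolic discounting, each self stays in control for an exponential time of rate $\lambda$. She discounts at rate $\delta$, and she multiplies everything that happens after her departure by a further factor $\beta$.

Payout policy is a natural place for this bias to matter, since a dividend is enjoyed at once while a cash reserve pays off later. With exponential discounting and compulsory capital injections, it is optimal to reflect the surplus between $0$ and a barrier $b^E$ (\cite{APP07}, \cite{BKY13}, \cite{Noba21}, \cite{MNPY24}). Equilibrium dividend policies under non-exponential discounting have been found for diffusions (\cite{ZWW14}, \cite{CLZ18}, \cite{ZSY20}), and there is now a theory of time-inconsistent singular control (\cite{LLY23}, \cite{BLR25}, \cite{CGLL26}). Our starting point is \cite{YWZ24}. For spectrally positive L\'evy processes, they show that reflection at a barrier $b^*\le b^E$ is an equilibrium. They define the resulting loss of firm value and compute it numerically in two examples, where it grows with the bias.

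This leaves open how large the loss can be. We know of no bound on it that is uniform in the earnings process, and general results on present bias do not suggest that one exists. \cite{OR99} show that a small bias can do severe harm to a sophisticated agent when rewards are immediate. The worst-case analysis of present bias was developed for deterministic task graphs by \cite{KO14}, and the result closest to ours is due to \cite{KOR16}. They prove that a sophisticated agent who only incurs costs pays at most $1/\beta$ times the optimum, while one who collects rewards may get an exponentially small share of it. Dividends are immediate rewards.

In this paper we show that the independence and stationarity of earnings nevertheless force a sharp guarantee. Put $\Lambda=\lambda(1-\beta)/\delta$. Let $\PB$, the \emph{price of present bias}, be the supremum of the loss divided by $b^E$. The supremum runs over all L\'evy processes with finite mean, all injection costs, all initial surpluses and all double-barrier equilibria. Theorems \ref{main} and \ref{sharp} give
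\[
\PB=\Lambda\quad\text{if }\beta\ge\tfrac12,
\qquad\qquad
\Lambda<\PB\le\frac{1+\Lambda}{2\beta}-1\quad\text{if }\beta<\tfrac12 .
\]
The last upper bound exceeds $\PB$ by at most $(1-2\beta)/(2\beta^2)$, whatever $\lambda$ and $\delta$ are. The same statements hold for the relative increase in the firm's cost of holding and raising cash. For example, with the values $\delta=0.05$, $\lambda=1$, $\beta=0.9$ used by \cite{YWZ24}, present bias can at most triple this cost, and some firms come arbitrarily close. These firms face rare downward jumps. Without downward jumps, the price is smaller by a factor of order $\log\lambda$ as $\lambda\to\infty$ (Theorem \ref{sp}).

The proof has two steps. We first let the current self deviate to the unbiased policy, an idea also used by \cite{KOR16}. This leaves an error term that contains the injection cost, which may be arbitrarily large. The new step is Lemma \ref{conv}, a convolution inequality valid for every L\'evy process. It bounds the error term by the very quantity that appears in the equilibrium condition for $\beta=1/2$, so that the injection cost cancels.

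The paper is organized as follows. Section \ref{model} sets up the game. Subsections \ref{barriers} and \ref{markov} construct the equilibrium in the generality that we need, and Subsection \ref{impact} contains the main bound. Section \ref{poisson} shows its sharpness, Section \ref{positive} treats spectrally positive processes, and Section \ref{concl} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{model}

Cumulative net earnings follow a L\'evy process $X$ with $X(0)=0$ and $\E|X(1)|<\infty$. It may jump in both directions. We write $\mu=\E X(1)$, $\nu$ for the L\'evy measure and $\mathcal A$ for the generator. Fix $\delta>0$, $\lambda>0$, $\beta\in(0,1)$ and a cost $\phi>1$ per unit of injected capital. Put
\[
\rho=\delta+\lambda,\qquad a=\frac\rho\delta,\qquad \Lambda=\frac{\lambda(1-\beta)}{\delta},\qquad\text{so that}\qquad 1+\Lambda=\beta+(1-\beta)a .
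\]

A strategy $\pi=(R,L)$ consists of cumulative injections and dividends. Both are adapted, non-decreasing and right-continuous, with $R(0-)=L(0-)=0$. Integrals against them include time $0$. Under $\PP_x$ the surplus is $U(t)=x+X(t)-L(t)+R(t)$. The strategy is \emph{admissible} if $U\ge0$ and $\E_x\int_0^\infty e^{-\delta t}dR(t)<\infty$.

For $b>0$, the \emph{double-barrier strategy} $\pi^b=(R^b,L^b)$ is the Skorokhod reflection of $x+X$ in $[0,b]$, and $U^b$ is its surplus. It\^o's formula, applied to a smooth function with slope $1$ on $(-\infty,0]$ and slope $0$ on $[b,\infty)$, shows that $\E_xR^b(t)$ grows at most linearly. So $\pi^b$ is admissible. The strategy $\pi^0$ is defined only when $X$ has bounded variation. It holds the surplus at $0$ by paying out the positive variation of $X$ and injecting the negative variation. Statements about $\pi^0$ are meant only when it is defined. For $q\in\{\delta,\rho\}$ let
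\[
V_q^b(x)=\E_x\int_0^\infty e^{-qt}\big(dL^b(t)-\phi\,dR^b(t)\big),\qquad x\in\mathbb R .
\]
This function has slope $\phi$ on $(-\infty,0]$ and slope $1$ on $[b,\infty)$.

The current self is in control until an independent exponential time $\tau$ of rate $\lambda$. If she uses $\pi$ and her successors use $\pi^b$, her payoff is
\begin{align}
\mathcal P(x;\pi,\pi^b)&=\E_x\Big[\int_0^\tau e^{-\delta t}\big(dL(t)-\phi\,dR(t)\big)+\beta e^{-\delta\tau}V^b_\delta(U(\tau))\Big]\nonumber\\
&=\E_x\int_0^\infty e^{-\rho t}\big(dL(t)-\phi\,dR(t)+\lambda\beta V_\delta^b(U(t))\,dt\big).\label{payoff}
\end{align}
As in \cite{YWZ24}, $\pi^b$ is a stationary \emph{Markov-perfect equilibrium} (MPE) if, for every $x\ge0$, it maximizes $\mathcal P(x;\pi,\pi^b)$ over all admissible $\pi$. We also follow them in measuring the value of the firm by $V_\delta^b$.

Integration by parts gives, for $x\ge0$,
\begin{equation}\label{cost}
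V_\delta^b(x)=x+\frac\mu\delta-C^b(x),\qquad C^b(x):=\E_x\int_0^\infty e^{-\delta t}\big(\delta U^b(t)\,dt+(\phi-1)\,dR^b(t)\big).
\end{equation}
Here $x+\mu/\delta$ is the value of a firm that can raise capital at no extra cost. We call $C^b$ the \emph{financing cost}. It is the interest forgone on the reserve plus the cost of issuance.

\section{Equilibrium results}

\subsection{A class of double-barrier strategies}\label{barriers}

Define the drawdown, its passage times and their transforms by
\[
Y(t)=\sup_{s\le t}X(s)-X(t),\qquad \kappa_b=\inf\{t\ge0:Y(t)>b\},\qquad f_q(b)=\E e^{-q\kappa_b},\qquad b\ge0 .
\]
Since $\kappa_c\downarrow\kappa_b$ as $c\downarrow b$, the function $f_q$ is right-continuous. It is non-increasing and tends to $0$. For $b>0$ and a starting point $x$, let
\[
\tau^+=\inf\{t\ge0:x+X(t)\ge b\},\qquad \tau^-=\inf\{t\ge0:x+X(t)<0\},
\]
and define the upward and downward exit transforms
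\[
g_q^b(x)=\E\big[e^{-q\tau^+};\tau^+<\tau^-\big],\qquad h_q^b(x)=\E\big[e^{-q\tau^-};\tau^-<\tau^+\big].
\]
Primes denote right derivatives throughout.

The unbiased firm and the current self face problems of the same type. Let $q\in\{\delta,\rho\}$, and let $k$ be continuous and concave on $[0,\infty)$ with $0\le k'\le q\phi$. Consider the payoff
\begin{equation}\label{aux}
\E_x\int_0^\infty e^{-qt}\big(dL(t)-\phi\,dR(t)+k(U(t))\,dt\big),
\end{equation}
and write $v_b(x)$ for its value under $\pi^b$. The gain from retaining one more unit at the barrier is
\begin{align*}
I_k(b)&=\phi f_q(b)-1+\E\int_0^{\kappa_b}e^{-qt}k'(b-Y(t))\,dt\\
&=\phi-1-\E\int_0^{\kappa_b}e^{-qt}\big(q\phi-k'(b-Y(t))\big)\,dt .
\end{align*}
The second form shows that $I_k$ is non-increasing and right-continuous.

The index $I_k$ and the substance of the next two lemmas come from \cite{Noba21} and \cite{MNPY24}. The latter paper excludes driftless compound Poisson processes, which are our extremal examples, and assumes some smoothness when $X$ has unbounded variation. We therefore give proofs, which avoid both restrictions by mollification.

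\begin{lem}\label{deriv}
For $b>0$, the function $v_b$ is Lipschitz and
\[
v_b'(x)=g_q^b(x)+\phi h_q^b(x)+\E\int_0^{\tau^+\wedge\tau^-}e^{-qt}k'(x+X(t))\,dt .
\]
In particular, $(V_q^b)'=g_q^b+\phi h_q^b$.
\end{lem}

\begin{lem}\label{verif}
(i) For $b>0$ we have $v_b'=u_b-I_k(b)g_q^b$, where $u_b$ is non-increasing and equals $1+I_k(b)$ on $[b,\infty)$. If $I_k\ge0$ on $(0,b)$, then $v_b$ is concave and $1\le v_b'\le\phi$.

\noindent(ii) If $b>0$ and $1\le v_b'\le\phi$, then $v_b\ge v_c$ for all $c<b$.

\noindent(iii) If $b\ge0$, $I_k\ge0$ on $(0,b)$ and $I_k(b)\le0$, then $\pi^b$ is defined and maximizes \eqref{aux} over all admissible strategies.
\end{lem}

The unbiased firm corresponds to $q=\delta$ and $k=0$. Its barrier is
\[
b^E=\inf\{b\ge0:\phi f_\delta(b)\le1\}<\infty .
\]

\begin{lem}\label{expo}
(i) The strategy $\pi^{b^E}$ is optimal under exponential discounting at rate $\delta$.

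\noindent(ii) If $c\le b\le b^E$, then $V_\delta^b$ is concave, and $V_\delta^b-V_\delta^c$ is non-negative and non-decreasing.

\noindent(iii) $C^{b^E}(x)\ge b^E$ for all $x\ge0$.
\end{lem}

\subsection{Markov equilibrium strategies}\label{markov}

Suppose that the current self retains an extra unit at the barrier. Unless it has been needed by then, a successor pays it out at time
\[
\sigma=\inf\{t\ge\tau:Y(t)=0\}.
\]

\begin{definition}
For $b\ge0$, let $\alpha(b)=1-\E[e^{-\delta\sigma};\sigma<\kappa_b]\in(0,1]$, and define
\begin{align}
F(b)&=\beta\,\alpha(b)\big(\phi f_\delta(b)-1\big)+(1-\beta)\big(\phi f_\rho(b)-1\big),\label{F}\\
b^*&=\inf\{b\ge0:F(b)\le0\}.\nonumber
\end{align}
\end{definition}

The next lemma identifies $F(b)$ as the index of the current self when her successors use $\pi^b$.

\begin{lem}\label{index}
We have $b^*\le b^E$ and $F(b^*)\le0$. Whenever $\pi^b$ is defined,
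\begin{equation}\label{F2}
F(b)=\phi f_\rho(b)-1+\lambda\beta\,\E\int_0^{\kappa_b}e^{-\rho t}(V_\delta^b)'(b-Y(t))\,dt .
\end{equation}
\end{lem}

\begin{thm}\label{eq}
(i) The strategy $\pi^{b^*}$ is an MPE.

\noindent(ii) If $\pi^b$ is an MPE, then $V_\delta^b\ge V_\delta^{b^*}$.

\noindent(iii) Both $b^*$ and $V_\delta^{b^*}(x)$ are non-decreasing in $\beta$ and non-increasing in $\lambda$.
\end{thm}

For spectrally positive processes, $b^*$ is the barrier of \cite{YWZ24} (see Section \ref{positive}), and (i) is their Theorem 3.1. Part (iii) proves the monotonicity seen in their numerical examples. By (ii), a bound on the loss under $\pi^{b^*}$ applies to every double-barrier MPE.

\subsection{Impact of present bias}\label{impact}

The value lost to present bias is
\[
\Loss(x)=V_\delta^{b^E}(x)-V_\delta^{b^*}(x)=C^{b^*}(x)-C^{b^E}(x),\qquad x\ge0 .
\]
Let $\mathbf e$ be an independent exponential time of rate $\delta$, and put
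\[
\Delta(b)=V_\rho^b(b)-\E_bV_\rho^b\big(U^b(\mathbf e)\big).
\]
Our first estimate uses the fact that the current self does not gain by switching to $\pi^{b^E}$.

\begin{lem}\label{dev}
For all $x\ge0$, we have $\Loss(x)\le\Lambda\big(b^E-b^*+\Delta(b^*)\big)$.
\end{lem}

The slope of $V_\rho^b$ can be of order $\phi$, so the obvious estimate is only $\Delta(b)\le\phi b$. The following inequality allows us to remove $\phi$. It involves no control problem.

\begin{lem}\label{conv}
For every L\'evy process and every $b>0$,
\begin{equation}\label{key}
\int_0^bh_\delta^b(z)\,h_\rho^b(b-z)\,dz\ \le\ \frac{f_\rho(b)+\alpha(b)f_\delta(b)}{1+\alpha(b)}\int_0^b\big(1-g_\rho^b(z)\big)\,dz .
\end{equation}
\end{lem}

The idea is that a fall of depth $z$ followed by a fall of depth $b-z$ produces a drawdown of depth $b$. On the left of \eqref{key} the two falls are discounted at different rates, and the integral does not depend on their order. We average the two orders with weights $1$ and $\alpha(b)$. A pathwise inequality then separates the two rates.

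Time reversal expresses the law of $U^b(\mathbf e)$ through $h_\delta^b$. Together with \eqref{key}, this gives the bound that we need.

\begin{lem}\label{Delta}
If $b>0$ and $\phi\big(f_\rho(b)+\alpha(b)f_\delta(b)\big)\le1+\alpha(b)$, then $\Delta(b)\le b$.
\end{lem}

The hypothesis is exactly the condition $F(b)\le0$ for $\beta=1/2$. We arrive at the main result.

\begin{thm}\label{main}
Let $X$ be any L\'evy process with $\E|X(1)|<\infty$, and let $\phi>1$ and $x\ge0$. If $\beta\ge1/2$, then
\[
\Loss(x)\le\frac{\lambda(1-\beta)}{\delta}\,b^E
\qquad\text{and}\qquad
C^{b^*}(x)\le\Big(1+\frac{\lambda(1-\beta)}{\delta}\Big)C^{b^E}(x).
\]
If $\beta<1/2$, then
\[
\Loss(x)\le\Big(\frac{1+\Lambda}{2\beta}-1\Big)b^E
\qquad\text{and}\qquad
C^{b^*}(x)\le\frac{1+\Lambda}{2\beta}\,C^{b^E}(x).
\]
The same bounds hold with any double-barrier MPE in place of $\pi^{b^*}$.
\end{thm}

\section{The Poisson Case}\label{poisson}

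For fixed $(\beta,\lambda,\delta)$ define
\[
\PB=\sup\frac{\Loss(x)}{b^E},\qquad \PB_C=\sup\frac{\Loss(x)}{C^{b^E}(x)} .
\]
Both suprema run over $x\ge0$ and over all pairs $(X,\phi)$ from Section \ref{model} with $b^E>0$. (If $b^E=0$, there is no loss.) Lemma \ref{expo}(iii) gives $\PB_C\le\PB$.

To bound these from below, let $-X$ be a Poisson process of rate $p$, and put $s_q=p/(p+q)$. Let $n\ge0$ be an integer and $b\in[n,n+1)$. Then $\kappa_b$ is the time of jump number $n+1$, so $f_q(b)=s_q^{n+1}$. Also, $\sigma=\tau$ if $\tau$ precedes the first jump, and $\sigma=\infty$ otherwise. Hence $\alpha(b)=(p+\delta)/(p+\rho)$, and \eqref{F} becomes
\[
(p+\rho)F(b)=\phi p\big(\beta s_\delta^n+(1-\beta)s_\rho^n\big)-p-\delta(1+\Lambda).
\]
The right side is strictly decreasing in $n$. Now fix $n$ and choose
\[
\phi=\frac{p+\delta(1+\Lambda)}{p\big(\beta s_\delta^n+(1-\beta)s_\rho^n\big)}>1 ,
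\]
so that $b^*=n$. As $p\downarrow0$ we have $s_\rho/s_\delta\to1/a$, and therefore
\[
\phi s_\delta^{n+1}\to A_n:=\frac{1+\Lambda}{\beta+(1-\beta)a^{-n}}>1,\qquad \phi\sum_{i\ge n+2}s_\delta^i\to0 .
\]
Thus $b^E=n+1$ for small $p$. For an integer $c\le x$, the strategy $\pi^c$ pays $x-c$ at once and injects one unit at every jump after the first $c$. So $V_\delta^c(x)=x-c-\phi\sum_{i>c}s_\delta^i$, and
\[
\Loss(b^E)=\phi s_\delta^{n+1}-1\to A_n-1,\qquad
C^{b^E}(b^E)=n+1-\frac p\delta+\phi\sum_{i\ge n+2}s_\delta^i\to n+1 .
\]
We have shown that, for every $n\ge0$,
\begin{equation}\label{lower}
\PB\ \ge\ \PB_C\ \ge\ \frac{A_n-1}{n+1}=\frac{\Lambda}{n+1}\cdot\frac{1+a^{-1}+\dots+a^{-n}}{\beta+(1-\beta)a^{-n}} .
\end{equation}
The cases $n=0$ and $n=1$, combined with Theorem \ref{main}, give the following.

\begin{thm}\label{sharp}
If $\beta\ge1/2$, then $\PB=\PB_C=\Lambda$. If $\beta<1/2$, then $\PB_C>\Lambda$ and
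\[
\frac{1+\Lambda}{2\beta}-1-\frac{1-2\beta}{2\beta^2}\ \le\ \PB_C\ \le\ \PB\ \le\ \frac{1+\Lambda}{2\beta}-1 .
\]
\end{thm}

The examples explain the threshold $1/2$. The biased manager acts as if cash held at the barrier cost $\delta(1+\Lambda)$ per unit of time instead of $\delta$. For $n=0$ she holds no reserve, while the unbiased firm covers one loss. For $n=1$ she covers one loss and the unbiased firm covers two. The second unit is needed only after a further delay, so when $\lambda$ is large she discounts its benefit by an extra factor $\beta$. But that unit is only half of the optimal reserve. This is the origin of the factor $1/(2\beta)$.

The examples also separate present bias from plain impatience. The computation remains valid for $\beta=0$, where $b^*$ is the optimal barrier of a time-consistent manager with discount rate $\rho$. Then $A_n=a^{n+1}$, and \eqref{lower} is unbounded in $n$. So no guarantee like Theorem \ref{main} holds for an exponential discounter whose rate exceeds $\delta$, however slightly.

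\section{The Spectrally Positive Case}\label{positive}

We now turn to the model of \cite{YWZ24}, in which $X$ has no negative jumps and its paths are not monotone. Let $\psi(s)=\log\E e^{-sX(1)}$. The scale function $W_q$ has Laplace transform $1/(\psi(s)-q)$, and $Z_q(x)=1+q\int_0^xW_q(y)\,dy$. We use the following known facts, for $b>0$.

\begin{itemize}
\item[(a)] $W_q$ is strictly increasing and log-concave on $(0,\infty)$. For $0<y<b$, the ratio $W_q(y)/W_q(b)$ is a discounted exit probability, so it is non-increasing in $q$ (\cite{Kyp14}, Chapter 8).
\item[(b)] $f_q(b)=1/Z_q(b)$. The $q$-potential measure of $b-Y$ killed at $\kappa_b$ has density $W_q(y)/Z_q(b)$ on $[0,b]$ (\cite{Pis04}).
\item[(c)] Put $M(b)=\big(\phi-Z_\delta(b)\big)/\big(\delta W_\delta(b)\big)$. Then $V_\delta^b(b)=\mu/\delta+M(b)$, and on $(0,b)$ we have $(V_\delta^b)'(x)=Z_\delta(b-x)+\delta M(b)W_\delta(b-x)$ (\cite{BKY13}).
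\end{itemize}

Taking Laplace transforms shows that $\lambda W_\delta*W_\rho=W_\rho-W_\delta$ and $\lambda Z_\delta*W_\rho=Z_\rho-Z_\delta$. Hence \eqref{F2} reads
\begin{align}
Z_\rho(b)F(b)&=\phi-Z_\rho(b)+\lambda\beta\int_0^b(V_\delta^b)'(y)W_\rho(y)\,dy\nonumber\\
&=\beta\delta M(b)W_\rho(b)-(1-\beta)\big(Z_\rho(b)-\phi\big).\label{Fsp}
\end{align}
The first line shows that $b^*$ is the barrier defined by \cite{YWZ24}. Let $\PB^+$ be the supremum defining $\PB$, restricted to the processes of this section.

\begin{thm}\label{sp}
Let $K=(1-\beta)(\delta+\lambda)/(\beta\delta)$. For a spectrally positive process with finite mean and non-monotone paths, and for all $\phi>1$ and $x\ge0$,
\[
\Loss(x)\le\Big(\frac{K}{\log(1+K)}-1\Big)(b^E-b^*).
\]
For fixed $\beta\in(0,1)$ and $\delta>0$,
\[
\PB^+\sim\frac{\lambda(1-\beta)}{\beta\delta\log\lambda}\qquad\text{as }\lambda\to\infty ,
\]
and the same asymptotics hold if the supremum is restricted to Brownian motions with drift.
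\end{thm}

For $\delta=0.05$, $\lambda=1$ and $\beta=0.9$ this gives $\PB^+<0.94$, whereas $\PB=2$.

\section{Conclusion}\label{concl}

In the L\'evy model with compulsory capital injections, the value destroyed by a double-barrier equilibrium is at most a multiple of the unbiased firm's barrier, and the multiple depends only on the time preferences. We found the best multiple exactly for $\beta\ge1/2$, and up to a bounded additive error for each $\beta<1/2$. For spectrally positive processes we found it asymptotically as the present becomes short.

We have not determined $\PB$ exactly for $\beta<1/2$. The natural candidate is the maximum over $n$ of the right side of \eqref{lower}. Our results also do not cover optional bailouts, or equilibria that are not of double-barrier form.

\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\textbf{Proof for Lemma \ref{deriv}}. The formula is clear outside $[0,b)$, so let $x\in[0,b)$. Run $\pi^b$ from $x$ and from $x+\varepsilon$ along the same path of $X$. The Skorokhod map preserves order. So the extra dividends of the upper copy and the extra injections of the lower copy are non-decreasing processes, and their sum is $\varepsilon$ minus the gap between the copies. The payoffs therefore differ pathwise by an amount in $[0,2\phi\varepsilon]$, and $v_b$ is Lipschitz.

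The gap equals $\varepsilon$ until $x+X$ reaches $[b-\varepsilon,\infty)$ or falls below $0$. By quasi-left-continuity, the first of these times increases a.s.\ to $\tau^+$ as $\varepsilon\downarrow0$. On $\{\tau^+<\tau^-\}$, the gap is closed by dividends alone, no later than $\tau^+$. On $\{\tau^-<\tau^+\}$ and for small $\varepsilon$, it is closed by injections alone. This happens between $\tau^-$ and the first passage of $x+X$ below $-\varepsilon$, which decreases to $\tau^-$. Divide by $\varepsilon$ and apply dominated convergence. \hfill$\square$

\medskip\noindent
\textbf{Proof for Lemma \ref{verif}}. (i) Let $H^x(t)=x+X(t)-\sup_{s\le t}(x+X(s)-b)^+$, and let $\zeta$ be its first passage time below $0$. Put
\begin{align*}
u_b(x)&=\E\Big[\phi e^{-q\zeta}+\int_0^\zeta e^{-qt}k'(H^x(t))\,dt\Big]\\
&=\phi-\E\int_0^\zeta e^{-qt}\big(q\phi-k'(H^x(t))\big)\,dt .
\end{align*}
Both $H^x$ and $\zeta$ increase with $x$, so $u_b$ is non-increasing. For $x\ge b$ we have $H^x=b-Y$, so $u_b(x)=1+I_k(b)$. Lemma \ref{deriv} and the strong Markov property at $\tau^+$ give $v_b'=u_b-I_k(b)g_q^b$.

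Suppose that $I_k\ge0$ on $(0,b)$. Since $g_q^c$ is non-decreasing, $v_c'$ is non-increasing for $0<c<b$. Lemma \ref{deriv} and quasi-left-continuity show that $v_c'\to v_b'$ pointwise as $c\uparrow b$. So $v_b'$ is non-increasing, and it runs from $\phi$ to $1$.

(ii) Fix $\varepsilon\in(0,b)$ and a smooth probability density $\chi$ with compact support in $(0,\varepsilon)$. Put
\[
\bar v(x)=\int v_b(x+y)\chi(y)\,dy,\qquad \bar k(x)=\int k(x+y)\chi(y)\,dy,\qquad G=(\mathcal A-q)\bar v+\bar k .
\]
All derivatives of $\bar v$ are bounded, and $G$ is $C^1$ on a neighborhood of $[0,\infty)$. Let $S=t\wedge\inf\{s:|X(s)|>r\}$. For $y$ in a compact subset of $(0,b)$ and $r$ small, the Markov property gives
\[
v_b(y)=\E\Big[e^{-qS}v_b(y+X(S))+\int_0^Se^{-qs}k(y+X(s))\,ds\Big].
\]
Average this against $\chi$, apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. We obtain $G=0$ on $[0,b-\varepsilon]$.

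Now take an admissible strategy whose surplus stays in a closed set on which $G\le0$. Apply It\^o's formula to $e^{-qt}\bar v(U(t))$. Since $1\le\bar v'\le\phi$, the controls change $\bar v(U)$ by at most $\phi\,dR-dL$. The functions $\bar v$ and $\bar k$ are bounded below on $[0,\infty)$, we have $\bar k\ge k$, and the discounted injections are integrable. Localization and monotone convergence therefore give
\begin{equation}\label{ito}
\bar v(x)\ge\E_x\int_0^\infty e^{-qt}\big(dL(t)-\phi\,dR(t)+k(U(t))\,dt\big).
\end{equation}
This applies to $\pi^c$ once $\varepsilon<b-c$. Letting $\varepsilon\downarrow0$ proves (ii).

(iii) Suppose first that $b>0$. Let $y>0$ and $2r<\min(y,b)$, so that $S\le\zeta$ for the process $H^y$. The Markov property gives
\begin{align*}
u_b(y)&=\E\Big[e^{-qS}u_b(H^y(S))+\int_0^Se^{-qs}k'(H^y(s))\,ds\Big],\\
g_q^b(y)&\ge\E\big[e^{-qS}g_q^b(H^y(S))\big].
\end{align*}
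The inequality holds because the first visit of $H^y$ to $b$ comes no later than its first visit after $S$. By (i), $v_b'=u_b+|I_k(b)|g_q^b$, and this function is non-increasing. Also $k'$ is non-increasing and $H^y\le y+X$. Hence
\[
v_b'(y)\ge\E\Big[e^{-qS}v_b'(y+X(S))+\int_0^Se^{-qs}k'(y+X(s))\,ds\Big].
\]
The averaging argument of (ii) now gives $G'\le0$ on $[0,\infty)$. Since $G(0)=0$, we have $G\le0$ there. So \eqref{ito} holds for every admissible strategy, and we let $\varepsilon\downarrow0$.

Suppose next that $b=0$. Since $I_k(0)\le0$, we have $\PP(\kappa_0>0)>0$. So $X$ is a subordinator minus a compound Poisson process of rate $p=\nu(-\infty,0)<\infty$, and $\kappa_0$ is its first negative jump time. The condition $I_k(0)\le0$ reads $(\phi-1)p+k'(0)\le q$. For $x\ge0$,
\[
(\mathcal A-q)v_0(x)+k(x)=\mu-(\phi-1)\int(x+z)^-\,\nu(dz)-q\big(x+v_0(0)\big)+k(x).
\]
This vanishes at $0$ by the definition of $\pi^0$, and its derivative is at most $(\phi-1)p-q+k'(0)\le0$. Since $v_0$ is affine on $[0,\infty)$, the argument for \eqref{ito} applies to $v_0$ directly. \hfill$\square$

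\medskip\noindent
\textbf{Proof for Lemma \ref{expo}}. Apply Lemma \ref{verif} with $q=\delta$ and $k=0$. This gives (i), the concavity in (ii), the bound $(V_\delta^b)'\ge1$ and the inequality $V_\delta^b\ge V_\delta^c$. To compare the derivatives when $c>0$, use Lemma \ref{deriv} and stop $x+X$ when it leaves $[0,c)$. On a downward exit both derivatives collect $\phi$. On an upward exit $(V_\delta^c)'$ collects $1$, and $(V_\delta^b)'$ collects at least $1$. So $(V_\delta^b)'\ge(V_\delta^c)'$. For $c=0$ this is immediate.

For (iii), let $B=b^E>0$. By \eqref{cost}, $C^B$ is non-increasing, and it is constant on $[B,\infty)$. The Markov property therefore gives
\[
C^B(B)\ge\E_B\int_0^t\delta e^{-\delta s}U^B(s)\,ds+e^{-\delta t}C^B(B).
\]
Rearrange, divide by $1-e^{-\delta t}$ and let $t\downarrow0$. Right-continuity of $U^B$ gives $C^B(B)\ge B$. \hfill$\square$

\medskip\noindent
\textbf{Proof for Lemma \ref{index}}. Write $\kappa=\kappa_b$ and suppress the argument $b$. We have $\sigma>0$, and $Y(\sigma)=0$ when $\sigma<\infty$. On $\{0<\kappa<\infty\}$ we have $Y(\kappa)>0$ a.s. Hence $\PP(\sigma=\kappa<\infty)=0$. It follows that $\alpha$, and so $F$, is right-continuous. Since $f_\rho\le f_\delta$, we have $F(b^E)\le0$. Thus $b^*\le b^E$ and $F(b^*)\le0$.

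Let $\xi$ be a bounded functional of $X$, and let $\xi^\sigma$ be the same functional of $X(\sigma+\cdot)-X(\sigma)$. If $\xi=e^{-\delta\sigma}\xi^\sigma$ on $\{\sigma<\kappa\}$, the strong Markov property gives
\begin{equation}\label{renew}
\E[\xi;\kappa\le\sigma]=\alpha\,\E\xi .
\end{equation}
In particular $\E[e^{-\delta\kappa};\kappa\le\sigma]=\alpha f_\delta$. Also $\E[e^{-\delta\kappa};\kappa\le\tau]=f_\rho$. By Lemma \ref{deriv} and the Markov property at $\tau$ (or directly, if $b=0$),
\begin{align*}
\lambda\,\E\int_0^\kappa e^{-\rho t}(V_\delta^b)'(b-Y(t))\,dt
&=\E\big[e^{-\delta\tau}(V_\delta^b)'(b-Y(\tau));\tau<\kappa\big]\\
&=\E[e^{-\delta\sigma};\sigma<\kappa]+\phi\,\E[e^{-\delta\kappa};\tau<\kappa\le\sigma]\\
&=1-\alpha+\phi(\alpha f_\delta-f_\rho).
\end{align*}
Multiplying by $\beta$ and adding $\phi f_\rho-1$ gives \eqref{F}. \hfill$\square$

\medskip
In the next two proofs we write $\Res_q^cw(x)=\E_x\int_0^\infty e^{-qt}w(U^c(t))\,dt$. The Markov property and the identity $e^{-\delta t}-e^{-\rho t}=\lambda\int_0^te^{-\rho s-\delta(t-s)}ds$ give
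\begin{equation}\label{res}
V_\delta^c-V_\rho^c=\lambda\Res_\rho^cV_\delta^c=\lambda\Res_\delta^cV_\rho^c .
\end{equation}
By \eqref{payoff}, it follows that
\begin{equation}\label{mix}
\mathcal P(\cdot\,;\pi^c,\pi^c)=\beta V_\delta^c+(1-\beta)V_\rho^c .
\end{equation}

\medskip\noindent
\textbf{Proof for Theorem \ref{eq}}. For $b\le b^E$ put $k_b=\lambda\beta V_\delta^b$ and $q=\rho$. By Lemma \ref{expo}, $k_b$ satisfies the assumptions of Subsection \ref{barriers}, and $k_c'\le k_b'$ for $c\le b$. By Lemma \ref{index}, $I_{k_b}(b)=F(b)$.

(i) If $b^*=0$, then $F(0)\le0$ forces $\PP(\kappa_0>0)>0$, so $\pi^0$ is defined. In all cases $I_{k_{b^*}}(b^*)=F(b^*)\le0$. For $0<c<b^*$ we have $I_{k_{b^*}}(c)\ge I_{k_c}(c)=F(c)>0$. Now apply Lemma \ref{verif}(iii) to \eqref{payoff}.

(ii) Let $\pi^b$ be an MPE. Suppose that $b<b^*$, and take $k=k_b$. Then $I_k(b)>0$, so $I_k(c)>0$ for some $c>b$. Lemma \ref{verif} gives $v_c\ge v_b$ and
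\[
v_c'(x)\ge1+I_k(c)\big(1-g_\rho^c(x)\big)>1,\qquad x<c .
\]
Hence $v_c(c)>v_b(b)+c-b=v_b(c)$, and $\pi^c$ is a profitable deviation. So $b\ge b^*$.

If $b\le b^E$, the claim follows from Lemma \ref{expo}(ii). Let $b>b^E$. The current self may pay a lump sum at once, so her equilibrium payoff has slope at least $1$. Since $(V_\rho^b)'\le(V_\delta^b)'\le\phi$, \eqref{mix} gives $1\le(V_\delta^b)'\le\phi$. Lemma \ref{verif}(ii), with $q=\delta$ and $k=0$, then gives $V_\delta^b\ge V_\delta^{b^*}$.

(iii) For $b<b^E$, the condition $F(b)\le0$ reads
\[
0<\beta\,\alpha(b)\big(\phi f_\delta(b)-1\big)\le(1-\beta)\big(1-\phi f_\rho(b)\big).
\]
It is preserved when $\beta$ decreases. It is also preserved when $\lambda$ increases, since $f_\rho(b)$ and $\alpha(b)$ then do not increase. For $\alpha$, this follows by writing $\tau$ as a unit exponential variable divided by $\lambda$. This proves the claim for $b^*$, and Lemma \ref{expo}(ii) gives the rest. \hfill$\square$

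\medskip\noindent
\textbf{Proof for Lemma \ref{dev}}. Write $b=b^*$, $B=b^E$, $V=\mathcal P(\cdot\,;\pi^b,\pi^b)$ and $D=V_\delta^B-V$. The deviation to $\pi^B$ is not profitable, so by \eqref{res},
\[
V\ge V_\rho^B+\lambda\beta\Res_\rho^BV_\delta^b=V_\delta^B-\lambda\Res_\rho^B\big(V_\delta^B-\beta V_\delta^b\big).
\]
By \eqref{mix}, this says that $D\le\lambda\Res_\rho^B\big(D+(1-\beta)V_\rho^b\big)$. Let $\bar D=\max_{[0,B]}D$. Since $V_\rho^b$ is non-decreasing, we get $\rho\bar D\le\lambda\bar D+\lambda(1-\beta)V_\rho^b(B)$. That is,
\[
\bar D\le\Lambda V_\rho^b(B)=\Lambda\big(B-b+V_\rho^b(b)\big).
\]
Next, \eqref{mix} and \eqref{res} give
\[
\Loss(B)=D(B)-(1-\beta)\big(V_\delta^b-V_\rho^b\big)(B)=D(B)-\Lambda\,\E_bV_\rho^b\big(U^b(\mathbf e)\big).
\]
This proves the bound at $x=B$. By Lemma \ref{expo}(ii), $\Loss$ is non-decreasing, and it is constant on $[B,\infty)$. So $\Loss(x)\le\Loss(B)$ for all $x$. \hfill$\square$

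\medskip\noindent
\textbf{Proof for Lemma \ref{conv}}. Suppress $b$ from the notation. If $X$ is non-decreasing, then $h_q=0$ on $(0,b)$ and there is nothing to prove. Otherwise $\kappa<\infty$ a.s.

Fix $z\in(0,b)$ and put $y=b-z$. Let $T_1=\kappa_z$. Let $T_{i+1}$ be the first passage time of $Y$ above $z$ after its first return to $0$ following $T_i$. These stopping times do not accumulate, and $Y(T_i)\ge z$ when $T_i<\infty$. Let $T$ be the last $T_i$ with $T_i\le\kappa$, and let $\gamma=\sup\{t\le\kappa:Y(t)=0\}$. Then
\[
\gamma\le T\le\kappa .
\]
The construction restarts at every zero of $Y$. That is, if $Y(s)=0$ and $s<\kappa$, then $\kappa$, $T$ and the times $T_i>s$ are obtained by adding $s$ to the corresponding times for $X(s+\cdot)-X(s)$. For $q,q'\in\{\delta,\rho\}$ put
\[
J(q,q')=\E\,e^{-qT-q'(\kappa-T)} .
\]

\emph{Step 1: joining two falls.} We show that
\begin{equation}\label{join}
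h_q(z)\,h_{q'}(y)\le\big(1-g_q(z)\big)J(q,q').
\end{equation}
Let $N=\E\sum_ie^{-qT_i}\mathbf 1_{\{T_i\le\kappa\}}$. It is finite, since $\E e^{-qT_i}\le f_q(z)^i$ and $f_q(z)<1$.

Take the exit times $\tau^\pm$ for the starting point $z$. Before $\tau^+\wedge\tau^-$, the process $X$ stays in $[-z,y)$, so $Y\le b$. On $\{\tau^+<\tau^-\}$ we therefore have $Y(\tau^+)=0$ and $\tau^+<\kappa$, and the construction restarts at $\tau^+$. On $\{\tau^-<\tau^+\}$ we have $T_1\le\tau^-$, because $Y\ge-X$, and $T_1\le\kappa$ always. Hence
\[
N\ge g_q(z)N+h_q(z).
\]

Now suppose that $T_i\le\kappa$, and that $y+X(T_i+\cdot)-X(T_i)$ first leaves $[0,b)$ downward, at time $t_i$. Up to and including that time, the increments of $X$ after $T_i$ are less than $z$. So $Y$ has no zero in $[T_i,T_i+t_i]$. At $t_i$ the increments pass below $-y$, so $\kappa\le T_i+t_i$. Thus $T=T_i$ and $\kappa-T\le t_i$. In particular these events are disjoint for different $i$. The strong Markov property at each $T_i$ gives $J(q,q')\ge Nh_{q'}(y)$, and \eqref{join} follows.

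\emph{Step 2: separating the two rates.} We show that
\begin{equation}\label{sep}
J(\rho,\delta)+\alpha J(\delta,\rho)\le f_\rho+\alpha f_\delta .
\end{equation}
Up to a null set, $\{\kappa\le\sigma\}=\{\tau>\gamma\}$. Given $X$, this event has probability $e^{-\lambda\gamma}$. By the restart property, \eqref{renew} applies to $\xi=e^{-\delta\kappa}$ and to $\xi=e^{-\delta T-\rho(\kappa-T)}$. With $Q=e^{-\delta\kappa-\lambda\gamma}$, it gives
\[
\alpha f_\delta=\E Q,\qquad \alpha J(\delta,\rho)=\E\big[Qe^{-\lambda(\kappa-T)}\big].
\]
Directly from the definitions,
\[
f_\rho=\E\big[Qe^{-\lambda(\kappa-\gamma)}\big],\qquad J(\rho,\delta)=\E\big[Qe^{-\lambda(T-\gamma)}\big].
\]
So the right side of \eqref{sep} minus the left side equals
\[
\E\Big[Q\big(1-e^{-\lambda(T-\gamma)}\big)\big(1-e^{-\lambda(\kappa-T)}\big)\Big]\ge0 .
\]

\emph{Step 3: integrating.} Since $1-g_\delta\le1-g_\rho$, \eqref{join} and \eqref{sep} give
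\[
h_\rho(z)h_\delta(b-z)+\alpha\,h_\delta(z)h_\rho(b-z)\le\big(1-g_\rho(z)\big)(f_\rho+\alpha f_\delta).
\]
The two products on the left have the same integral over $(0,b)$, and $\alpha$ does not depend on $z$. Integrating gives \eqref{key}. \hfill$\square$

\medskip\noindent
\textbf{Proof for Lemma \ref{Delta}}. We first check the half of the duality of \cite{Sie76} that we need. Under $\PP_b$, the explicit formula for the two-sided Skorokhod map (\cite{KLRS07}, in the form given by \cite{BKR09}) reads
\[
b-U^b(t)=\sup_{s\le t}\Big[X(s)\wedge\inf_{s\le r\le t}\big(b+X(r)\big)\Big]-X(t).
\]
Let $z\in(0,b)$. If $b-U^b(t)>z$, then for some $s\le t$,
\[
X(t)-X(s)<-z\qquad\text{and}\qquad\sup_{s\le r\le t}\big(X(t)-X(r)\big)<b-z .
\]
The reversed process $\hat X(r)=X(t)-X((t-r)-)$, $r\le t$, has the law of $X$. On the event above, $z+\hat X$ leaves $[0,b)$ downward by time $t$. Taking $t=\mathbf e$ gives $\PP_b\big(b-U^b(\mathbf e)>z\big)\le h_\delta^b(z)$. By Lemma \ref{deriv} and $h_\delta^b\le1$,
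\begin{align*}
\Delta(b)&=\int_0^b(V_\rho^b)'(b-z)\,\PP_b\big(b-U^b(\mathbf e)>z\big)\,dz\\
&\le\int_0^bg_\rho^b(z)\,dz+\phi\int_0^bh_\delta^b(z)h_\rho^b(b-z)\,dz .
\end{align*}
By Lemma \ref{conv} and the hypothesis, the last term is at most $\int_0^b(1-g_\rho^b(z))\,dz$. Hence $\Delta(b)\le b$. \hfill$\square$

\medskip\noindent
\textbf{Proof for Theorem \ref{main}}. It suffices to bound $\Loss$. The bounds on the financing cost then follow from Lemma \ref{expo}(iii), and the last assertion follows from Theorem \ref{eq}(ii). Write $b=b^*$ and $B=b^E$, and evaluate $\alpha,f_\delta,f_\rho$ at $b$. We may assume that $b<B$, so that $\phi f_\delta>1$.

\emph{The case $\beta\ge1/2$.} We have
\[
(1-\beta)\big[\alpha(\phi f_\delta-1)+\phi f_\rho-1\big]\le F(b)\le0 .
\]
So $\Delta(b)\le b$, by Lemma \ref{Delta} if $b>0$ and trivially if $b=0$. Lemma \ref{dev} gives $\Loss(x)\le\Lambda B$.

\emph{The case $\beta<1/2$.} We compare with a firm that has bias parameter $1/2$ and cheaper capital. Put $m_1=\alpha(1-f_\delta)$ and $m_2=1-f_\rho$. By \eqref{renew} and $\sigma\ge\tau$,
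\[
m_1=1-\E e^{-\delta(\kappa_b\wedge\sigma)}\ge1-\E e^{-\delta(\kappa_b\wedge\tau)}=\frac{m_2}{a}.
\]
Using $\beta<1-\beta$, then $F(b)\le0$, and then $m_2\le am_1$, we get
\begin{align*}
\beta(\phi-1)(\alpha f_\delta+f_\rho)&\le(\phi-1)\big(\beta\alpha f_\delta+(1-\beta)f_\rho\big)\\
&\le\beta m_1+(1-\beta)m_2\le\frac{1+\Lambda}{1+a}(m_1+m_2).
\end{align*}
Let
\[
\Gamma=\frac{1+\Lambda}{\beta(1+a)}\ge1,\qquad \tilde\phi=1+\frac{\phi-1}{\Gamma} .
\]
Mark with a tilde all quantities for the problem with cost $\tilde\phi$ and bias parameter $1/2$. The last chain of inequalities says that $\tilde F(b)\le0$, so $\tilde b^*\le b$. Since $\tilde\phi\le\phi$, we also have $\tilde b^E\le B$. From \eqref{cost} and $0\le U^c\le c$,
\[
C^c\le\Gamma\tilde C^c\le C^c+(\Gamma-1)c\qquad\text{for every barrier }c .
\]
Now use Lemma \ref{expo}(ii), the first case, and the optimality of $\tilde b^E$ for the cost $\tilde\phi$:
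\begin{align*}
C^b\le C^{\tilde b^*}\le\Gamma\tilde C^{\tilde b^*}
&\le\Gamma\Big(\tilde C^{\tilde b^E}+\frac{a-1}2\,\tilde b^E\Big)\\
&\le\Gamma\Big(\tilde C^{B}+\frac{a-1}2B\Big)\le C^B+\Big(\Gamma\,\frac{a+1}2-1\Big)B .
\end{align*}
Finally, $\Gamma(a+1)/2=(1+\Lambda)/(2\beta)$. \hfill$\square$

\medskip\noindent
\textbf{Proof for Theorem \ref{sharp}}. The upper bounds are Theorem \ref{main}. For $n=0$, the right side of \eqref{lower} is $\Lambda$, which settles the case $\beta\ge1/2$. Let $\beta<1/2$. For $n=1$ the right side is
\[
\frac{A_1-1}{2}=\Lambda\,\frac{a+1}{2(\beta a+1-\beta)},
\]
and this exceeds $\Lambda$ because $(1-2\beta)(a-1)>0$. Moreover,
\[
\frac{1+\Lambda}{\beta}-A_1=\frac{1-\beta}{\beta}\cdot\frac{\beta+(1-\beta)a}{\beta a+1-\beta}\le\Big(\frac{1-\beta}{\beta}\Big)^2 .
\]
Therefore
\[
\frac{1+\Lambda}{2\beta}-1-\frac{A_1-1}2\le\frac12\Big[\Big(\frac{1-\beta}{\beta}\Big)^2-1\Big]=\frac{1-2\beta}{2\beta^2},
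\]
as required. \hfill$\square$

\medskip\noindent
\textbf{Proof for Theorem \ref{sp}}. Write $B=b^E$, so that $Z_\delta(B)=\phi$. Here $\kappa_0=0$, so $b^*>0$. For $0<b\le B$, fact (c) gives
\begin{equation}\label{M}
V_\delta^B(B)-V_\delta^b(B)=M(b)-(B-b),\qquad M(b)=\int_b^B\frac{W_\delta(y)}{W_\delta(b)}\,dy .
\end{equation}

\emph{Upper bound.} Take $b=b^*$ and $M=M(b)$. We may assume that $b<B$. Let $\theta>0$ be the right derivative of $\log W_\delta$ at $b$. By fact (a), $W_\delta(y)\le W_\delta(b)e^{\theta(y-b)}$ for all $y>0$. So \eqref{M} gives
\[
\log(1+\theta M)\le\theta(B-b).
\]
On the other hand, $F(b)\le0$, \eqref{Fsp} and fact (a) give
\[
M\le\frac{1-\beta}{\beta\delta}\cdot\frac{Z_\rho(b)-1}{W_\rho(b)}=K\int_0^b\frac{W_\rho(y)}{W_\rho(b)}\,dy\le K\int_0^be^{\theta(y-b)}\,dy\le\frac K\theta .
\]
The function $s/\log(1+s)$ is increasing, so
\[
\frac{M}{B-b}\le\frac{\theta M}{\log(1+\theta M)}\le\frac{K}{\log(1+K)} .
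\]
Since $\Loss(x)\le\Loss(B)=M-(B-b)$, the first assertion follows. It implies that $\PB^+\le(1+o(1))K/\log\lambda$ as $\lambda\to\infty$.

\emph{Lower bound.} Put $m=(\log\lambda)^{1/3}$. Let $X$ be a Brownian motion with variance parameter $2$ and drift $\mu=\sqrt{\lambda m}$, and let $b=m^2/\mu$. Then $\psi(s)=s^2-\mu s$ and
\[
W_q(y)=\frac{e^{\Phi_qy}-e^{(\mu-\Phi_q)y}}{2\Phi_q-\mu},\qquad \Phi_q=\frac{\mu+\sqrt{\mu^2+4q}}{2} .
\]
As $\lambda\to\infty$, we have $\Phi_\delta\sim\Phi_\rho\sim\mu$, $\mu b=m^2\to\infty$, and $(\Phi_\rho-\Phi_\delta)b\sim\lambda b/\mu=m\to\infty$. Hence
\[
\frac{W_\delta(b)}{W_\rho(b)}\to0,\qquad Z_q(b)-1\sim\frac{qW_q(b)}{\mu}\quad\text{for }q\in\{\delta,\rho\}.
\]
Choose $\phi$ so that \eqref{Fsp} vanishes at $b$. This $\phi$ lies strictly between $Z_\delta(b)$ and $Z_\rho(b)$. So $\phi>1$ and $b^*\le b<B$. Solving \eqref{Fsp} for $M(b)$ gives
\[
M(b)=\frac{(1-\beta)\big(Z_\rho(b)-Z_\delta(b)\big)}{\delta\big(\beta W_\rho(b)+(1-\beta)W_\delta(b)\big)}\sim\frac K\mu .
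\]
The function $e^{-\mu y}W_\delta(y)$ is increasing, so \eqref{M} gives $\mu M(b)\ge e^{\mu(B-b)}-1$. Therefore
\[
\mu B\le m^2+\log\big(1+\mu M(b)\big)\sim\log\lambda .
\]
By Lemma \ref{expo}(ii) and \eqref{M}, $\Loss(B)\ge M(b)-B$. So $\Loss(B)/B\ge(1+o(1))K/\log\lambda$. Since $K\sim\lambda(1-\beta)/(\beta\delta)$, the theorem follows. \hfill$\square$

\end{document}
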